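# How many extra orbitals are needed to reach the reduced Hartree–Fock ground state?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct minimization methods describe $N$ electrons by $M\geqslant N$ orbitals. This makes even the convex reduced Hartree–Fock model nonconvex, and local minimizers other than ground states can occur. We study this model on a bounded domain of $\mathbb R^3$, with Coulomb interaction and real spinless orbitals. Let $\lambda_j$ be the eigenvalues of the ground-state mean-field operator, and let $K$ measure the depth of its potential below the Fermi level. We prove that every local minimizer is a ground state if
$$\sum_{j=N+1}^M(\lambda_j-\lambda_N)>64+4\sqrt{2K}.$$
For bounded $K$, it follows that $O(1+1/g)$ extra orbitals suffice for an insulator with gap $g$, whatever its size, and that $O(\sqrt N)$ suffice for a metal with bounded density of states. The order $\sqrt N$ is sharp. On a cube with bounded mean-field potential and bounded volume per electron, $O(N^{8/9})$ suffice with no assumption on the spectrum. In all these cases, a number-preserving version of the orthogonalization-free flow of Wang and Zhou converges to a ground state from almost every admissible initial value.

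## 1. Introduction

Electronic ground states solve nonlinear eigenvalue problems with many eigenpairs. They are often computed by minimizing an energy over a set of orbitals, which avoids repeated diagonalization. Gradient flows can also avoid orthogonalization. The flow of Dai, Wang and Zhou [8] preserves orthonormality. The quasi-Grassmannian flow of Wang and Zhou [26, 27] recovers it asymptotically, and [26] leaves the nonlinear case for future work.

The main obstacle in the nonlinear case is the energy landscape. Convergence theorems for many orbitals are typically local [6, 8], or identify the limit only as a critical point [17]. Global results for condensates rely on positivity [10, 17], which is unavailable for fermions. Damped self-consistent iterations converge globally for convex models [7], but solve an eigenvalue problem at each step.

In practice one often carries more orbitals than electrons and lets the occupation numbers vary [12, 20]. Kim, Mauri and Galli [15] observed that extra orbitals can remove false minima. Since the cost of a step grows quadratically with the number of orbitals, it matters how many are needed.

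We answer this question for the reduced Hartree–Fock model [24], that is, the Kohn–Sham model without exchange and correlation. Our contributions are the following.

- We give an explicit number of orbitals beyond which all local minimizers are ground states (Theorem 3.4). It involves only the levels above the Fermi level and the depth $K$ defined in (2.4). For bounded $K$, the number of extra orbitals is independent of the system size for insulators with a uniform gap. It is $O(\sqrt N)$ for metals with bounded density of states (Corollary 3.5).
- We show that the order $\sqrt N$ is optimal, and that even insulators may need extra orbitals (Proposition 3.7).
- On a cube $\Omega$ with bounded mean-field potential, we show that $O(|\Omega|^{8/9})$ extra orbitals suffice regardless of the spectrum (Theorem 3.6).
- We add a multiplier to the flow of [26] so that it conserves the number of electrons. Under any of the above sufficient conditions, almost every trajectory converges to a ground state (Theorem 5.4). For insulators, the energy converges at every exponential rate smaller than the gap (Theorem 5.5).

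Restricting the number of orbitals is a form of the Burer–Monteiro factorization, for which rank-deficient local minimizers are known to be global [13]. General guarantees require generic data and a rank that grows with the number of constraints [2], or strong convexity and a multiple of the optimal rank [29]. Here the optimal rank is at least $N$, the energy is not strongly convex, and we seek a small additive excess. The closest results in spirit concern synchronization problems [21, 23], where second-order conditions are summed and compared with a spectral gap.

The orbital rotation that we use is classical [1]. Manganello [19] recently used it to bound the Aufbau defect of an orbital by a multiple of its occupation. Our main observation is that, by the Pauli principle, the *total* defect of all holes obeys such a bound with a constant independent of the system size. Convexity gives an opposite bound proportional to the same occupation, which then cancels. The dynamical part adapts the Łojasiewicz–Simon method and the avoidance of strict saddles [22] to a multiplier that is singular at projections.

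Section 2 fixes the notation and the model. Section 3 studies the energy landscape. Section 4 introduces the flow, and Section 5 describes its long-time behavior. Section 6 contains concluding remarks, and the Appendix contains the deferred proofs.

## 2. Preliminaries

### 2.1. Notation and preliminary lemmas

Let $\Omega\subset\mathbb R^3$ be a bounded domain. Functions are real and are extended by zero. The norms of $L^2$, $H_0^1$ and $H^{-1}$ are written $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{-1}$. Matrices carry the Frobenius norm.

For $U=(u_1,\dots,u_M)$ and $V=(v_1,\dots,v_M)$, we put $U^\top V=((u_i,v_j))_{i,j}$ and $U\cdot V=\sum_ju_jv_j$. The operator $UU^\top$ maps $f$ to $\sum_j(u_j,f)u_j$. We write
$$D(f,g)=\iint\frac{f(x)g(y)}{|x-y|}\,dx\,dy,\qquad D(f)=D(f,f).$$
The hydrogen and Hardy inequalities give, for every $y$,
$$\int\frac{u^2\,dx}{|x-y|}\leqslant\|u\|\|\nabla u\|,\qquad \int\frac{|uv|\,dx}{|x-y|}\leqslant2\|\nabla u\|\|v\|. \tag{2.1}$$

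The point of the next lemma is that its bound does not depend on $q$.

**Lemma 2.1.** *Let $\psi_1,\dots,\psi_q\in H_0^1(\Omega)$ be orthonormal, and suppose that $\|\nabla\psi\|\leqslant\kappa\|\psi\|$ on their span. If $\phi\in H_0^1(\Omega)$ and $\|\phi\|=1$, then*
$$\sum_{a=1}^qD(\phi\psi_a)\leqslant2\kappa .$$

**Lemma 2.2.** *Let $\Omega=(0,L)^3$ with $L\geqslant1$, and let $\|V\|_{L^\infty}\leqslant K_1$. The Dirichlet operator $-\Delta+V$ has a kernel of dimension at most $C(K_1)L^{8/3}$.*

The proofs are in Appendices A.1 and A.2. Lemma 2.2 follows the method of Bourgain and Klein [4].

### 2.2. Nonlinear eigenvalue problem

Let $V_{\rm ext}$ be a bounded function plus finitely many terms $-z_k/|x-R_k|$, and let $N\geqslant1$ be an integer. The set of density matrices is
$$\Gamma=\{\gamma=\gamma^*:\ 0\leqslant\gamma\leqslant1,\ \operatorname{tr}\gamma=N,\ \operatorname{tr}(-\Delta\gamma)<\infty\}.$$
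Its topology is given by the trace norm of $(1-\Delta)^{1/2}\gamma(1-\Delta)^{1/2}$, where $\Delta$ is the Dirichlet Laplacian. With $\rho_\gamma(x)=\gamma(x,x)$, the energy and the mean-field operator are
$$E(\gamma)=\operatorname{tr}\big((-\Delta+V_{\rm ext})\gamma\big)+\tfrac12D(\rho_\gamma),\qquad \mathcal H_\gamma=-\Delta+V_{\rm ext}+\rho_\gamma*|x|^{-1}.$$

A *ground state* is a minimizer of $E$ on $\Gamma$. One exists by the direct method. The identity
$$E(\gamma')=E(\gamma)+\operatorname{tr}\mathcal H_\gamma(\gamma'-\gamma)+\tfrac12D(\rho_{\gamma'}-\rho_\gamma) \tag{2.2}$$
shows that all ground states have the same density $\rho_*$. It also shows that $\gamma$ is a ground state exactly when it satisfies the Aufbau principle
$$\mathbf 1(\mathcal H_\gamma<\mu)\leqslant\gamma\leqslant\mathbf 1(\mathcal H_\gamma\leqslant\mu)\quad\text{for some }\mu\in\mathbb R. \tag{2.3}$$

Fix a ground state $\gamma_*$, with energy $E_*$ and mean-field operator $\mathcal H_*=-\Delta+V_*$. Let $\lambda_1\leqslant\lambda_2\leqslant\cdots$ be the eigenvalues of $\mathcal H_*$. The *depth* $K>0$ is the smallest number such that
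$$\tfrac12\|\nabla u\|^2\leqslant\langle(\mathcal H_*-\lambda_N)u,u\rangle+K\|u\|^2\qquad\forall u\in H_0^1(\Omega). \tag{2.4}$$
It is finite also for point nuclei. If $V_*$ is bounded, then $K\leqslant\lambda_N-\inf V_*$. We set
$$\Theta=64+4\sqrt{2K},\qquad \Sigma_M=\sum_{j=N+1}^M(\lambda_j-\lambda_N).$$

A computation with $M$ orbitals minimizes $E$ over the nonconvex set
$$\Gamma_M=\{\gamma\in\Gamma:\operatorname{rank}\gamma\leqslant M\}.$$
Its elements have the form
$$\gamma=\sum_{j=1}^Mn_j\phi_j\phi_j^\top,\qquad 1\geqslant n_1\geqslant\dots\geqslant n_M\geqslant0,\qquad(\phi_i,\phi_j)=\delta_{ij}. \tag{2.5}$$
Except in Section 3.3, we assume $M>N$, so that $n_M<1$.

## 3. Energy landscape

### 3.1. Stable states

Only a few of the second-order optimality conditions are needed.

**Definition 3.1.** A state $\gamma\in\Gamma_M$ is *stationary at level $\mu$* if it has a representation (2.5) in which $\mathcal H_\gamma\phi_j=\varepsilon_j\phi_j$ whenever $n_j>0$, and $\varepsilon_j=\mu$ whenever $0<n_j<1$. It is *stable* if, for some such level and representation,

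- **(S1)** $\varepsilon_j\leqslant\mu$ whenever $n_j=1$;
- **(S2)** $\mu-\varepsilon\leqslant2n_MD(\phi_M\psi)$ whenever $\psi\in\ker\gamma$, $\|\psi\|=1$ and $\mathcal H_\gamma\psi=\varepsilon\psi$.

**Lemma 3.2.** *Every local minimizer of $E$ on $\Gamma_M$ is stable. Every stable state with $n_M=0$ is a ground state.*

The proof is in Appendix A.3. The central estimate concerns stable states that use all $M$ orbitals.

**Proposition 3.3.** *If $\gamma\in\Gamma_M$ is stable at level $\mu$ and $n_M>0$, then*
$$\Sigma_M\leqslant\Theta,\qquad D(\rho_\gamma-\rho_*)\leqslant\Theta,\qquad\mu-\lambda_N\leqslant2\Theta .$$

*Proof.* Put $h=\mathcal H_\gamma-\mu$ and $d=D(\rho_\gamma-\rho_*)$. Complete the $\phi_j$ to an orthonormal eigenbasis of $h$. Let $\psi_1,\dots,\psi_q$ be the added eigenfunctions with negative eigenvalue. We call them holes, and define their total depth by
$$T=-\sum_a\langle h\psi_a,\psi_a\rangle .$$
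Let $\kappa$ be the smallest number $\geqslant\sqrt{2K}$ such that $\|\nabla\psi\|\leqslant\kappa\|\psi\|$ on the span of the holes. Summing (S2) over the holes and applying Lemma 2.1, we obtain $T\leqslant4n_M\kappa$.

We next bound $T$ from below. Let $h_-\geqslant0$ be the negative part of $h$. Stationarity and (S1) give $\operatorname{tr}h\gamma=T-\operatorname{tr}h_-$, whereas $\operatorname{tr}h\gamma_*\geqslant-\operatorname{tr}h_-$. Hence
$$T\geqslant\operatorname{tr}h(\gamma-\gamma_*)=\operatorname{tr}\mathcal H_*(\gamma-\gamma_*)+d .$$
By Ky Fan's inequality and $\sum_j n_j=N$,
$$\operatorname{tr}\mathcal H_*(\gamma-\gamma_*)\geqslant\sum_{j\leqslant M}n_j\lambda_j-\sum_{j\leqslant N}\lambda_j=\sum_{j\leqslant N}(1-n_j)(\lambda_N-\lambda_j)+\sum_{N<j\leqslant M}n_j(\lambda_j-\lambda_N).$$
The right-hand side is at least $n_M\Sigma_M$. Therefore
$$n_M\Sigma_M+d\leqslant T\leqslant4n_M\kappa . \tag{3.1}$$
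Since $0<n_M<1$, each of $\Sigma_M$, $d$ and $T$ is at most $4\kappa$.

It remains to estimate $\kappa$. Let $\Phi=\mathcal H_\gamma-\mathcal H_*=(\rho_\gamma-\rho_*)*|x|^{-1}$. If $\|u\|=1$ and $\|\nabla u\|\leqslant\kappa$, then (2.1) gives
$$|(\Phi u,u)|\leqslant\sqrt{d\,D(u^2)}\leqslant\sqrt{d\kappa}\leqslant2\kappa . \tag{3.2}$$
By (2.4), this applies on the span of the first $N$ eigenfunctions of $\mathcal H_*$. So the $N$th eigenvalue of $\mathcal H_\gamma$ is at most $\lambda_N+2\kappa$.

On the other hand, at most $N-1$ occupations equal $1$, and every other member of the eigenbasis has energy at least $\mu-T$. So the $N$th eigenvalue of $\mathcal H_\gamma$ is at least $\mu-T$. It follows that $\mu-\lambda_N\leqslant6\kappa$.

If $\kappa>\sqrt{2K}$, some unit vector $\psi$ in the span of the holes has $\|\nabla\psi\|=\kappa$. Since $\langle\mathcal H_\gamma\psi,\psi\rangle\leqslant\mu$, (2.4) and (3.2) give
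$$\tfrac12\kappa^2\leqslant K+(\mu-\lambda_N)+2\kappa\leqslant K+8\kappa .$$
In either case $\kappa\leqslant16+\sqrt{2K}=\Theta/4$. ∎

### 3.2. The number of extra orbitals

**Theorem 3.4.** *If*
$$\sum_{j=N+1}^M(\lambda_j-\lambda_N)>64+4\sqrt{2K}, \tag{3.3}$$
*then every stable state in $\Gamma_M$ is a ground state. In particular, every local minimizer of $E$ on $\Gamma_M$ is a global minimizer on $\Gamma$.*

*Proof.* Proposition 3.3 excludes $n_M>0$, so Lemma 3.2 applies. ∎

**Corollary 3.5.** *Condition (3.3) holds in each of the following cases.*

1. *(Insulators.) The gap $g=\lambda_{N+1}-\lambda_N$ is positive, and $M-N>\Theta/g$.*
2. *(Metals.) At most $b\sqrt N$ eigenvalues of $\mathcal H_*$ lie in $[\lambda_N,\lambda_N+N^{-1/2}]$, and $M-N>(b+\Theta)\sqrt N$.*

*Proof.* In the first case $\Sigma_M\geqslant(M-N)g$. In the second, $\Sigma_M\geqslant(M-N-b\sqrt N)N^{-1/2}$. ∎

The hypothesis of the second case is what we mean by a bounded density of states: the density of states per electron, averaged over a window of width $N^{-1/2}$, is at most $b$.

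The proof of Theorem 3.4 uses only quadratic forms. It holds with the same constant in every Galerkin subspace of $H_0^1(\Omega)$ of dimension at least $M$, with $\lambda_j$ and $K$ taken from the discrete problem.

On a cube, a number of extra orbitals sublinear in the volume suffices even if many levels accumulate at $\lambda_N$.

**Theorem 3.6.** *For every $K_0$ there is a constant $C_0$ with the following property. Suppose that $\Omega=(0,L)^3$ with $L\geqslant1$, that $\|V_*-\lambda_N\|_{L^\infty(\Omega)}\leqslant K_0$, and that*
$$M-N\geqslant C_0|\Omega|^{8/9}.$$
*Then every stable state in $\Gamma_M$, and hence every local minimizer, is a ground state.*

*Proof.* Let $\gamma$ be stable at level $\mu$ with $n_M>0$. All constants below depend only on $K_0$. Since $K\leqslant K_0$, Proposition 3.3 and the Sobolev inequality give
$$\|\Phi\|_{L^6(\mathbb R^3)}\leqslant C,\qquad \mu-\lambda_N\leqslant C,\qquad \mathcal H_\gamma-\lambda_N\geqslant-\tfrac12\Delta-C .$$
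So every $\varepsilon_j$, including $\varepsilon_M=\mu$, lies within $C$ of $\lambda_N$.

For a unit vector $u\in\operatorname{Ran}\gamma$, we obtain in turn
$$\|u\|_1\leqslant C,\qquad \|\Phi u\|\leqslant\|\Phi\|_{L^6}\|u\|_{L^3}\leqslant C,\qquad\|(1-\Delta)u\|\leqslant C .$$
The kernel of $(1-\Delta)^{-1}$ is dominated by the square-integrable function $e^{-|x|}/(4\pi|x|)$. Hence $|u|\leqslant C$, and
$$\rho_\gamma(x)\leqslant\sum_j\phi_j(x)^2=\max_u u(x)^2\leqslant C .$$
The same argument with $\Phi=0$ bounds $\rho_*$. Thus $|\Delta\Phi|\leqslant C$, and the mean value inequality on unit balls gives $|\Phi|\leqslant C$.

We can now apply Lemma 2.2 to $\mathcal H_\gamma-\mu$. Its kernel contains all $\phi_j$ with $n_j<1$, and there are at least $M-N+1$ of them. Therefore $M-N<CL^{8/3}$. For $C_0=C$, every stable state has $n_M=0$, and Lemma 3.2 applies. ∎

### 3.3. Lower bounds

**Proposition 3.7.**

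1. *For every integer $\ell\geqslant1$ there is a system with $N=\ell^2+1$ and $K\leqslant12$ that satisfies the density of states bound of Corollary 3.5 with $b=3$, and whose unique ground state has rank $N+2\sqrt{N-1}$. If $0\leqslant M-N<2\sqrt{N-1}$, no minimizer on $\Gamma_M$ is a ground state.*
2. *There is a system with $g>0$ for which $E$ has a local minimizer on $\Gamma_N$ that is not a ground state.*

The proof is in Appendix A.4.

## 4. A number-preserving quasi-Grassmannian gradient flow model

For $U\in(H_0^1(\Omega))^M$, write $S=U^\top U$, $\gamma=UU^\top$, $\mathcal H_U=\mathcal H_\gamma$ and $E(U)=E(\gamma)$. The eigenvalues of $S$ are the occupations $n_j$. The admissible set is
$$\mathcal M=\{U\in(H_0^1(\Omega))^M:\ S<I_M,\ \operatorname{tr}S=N\}.$$
We consider the flow
$$U'=-(\mathcal H_U-\mu)U+UU^\top(\mathcal H_U-\mu)U,\qquad \mu=\frac{\operatorname{tr}\big((I_M-S)U^\top\mathcal H_UU\big)}{\operatorname{tr}(S-S^2)},\qquad U(0)\in\mathcal M. \tag{4.1}$$
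For a fixed operator and a fixed shift $\mu$, the differential equation is that of [26], an operator version of Oja's flow [28]. Our choice of $\mu$ conserves $\operatorname{tr}S$. Its denominator tends to zero when $\gamma$ approaches a projection, as it does for insulators.

### 4.1. Dilation

Let $\mathcal X=(H_0^1(\Omega))^M\times\mathbb R^{M\times M}$, and let $\mathcal X_0$ be the corresponding $L^2$ space. For $W=(U,B)\in\mathcal X$, put $W^\top W=S+B^\top B$. For $\nu\in\mathbb R$, define
$$h_\nu=(\mathcal H_U-\nu)\oplus0,\qquad A_\nu=W^\top h_\nu W,\qquad F_\nu(W)=-h_\nu W+WA_\nu .$$
Then $F_\nu=F_0+\nu G$, where $G(W)=(U,0)-WS$. Equation (4.1) is the first component of
$$W'=F_\mu(W). \tag{4.2}$$

This equation has the form $W'=(\Delta U,0)+f(W)$, where $f$ is smooth from the open set $\{U\ne0,\ S<I_M\}\subset\mathcal X$ into $\mathcal X_0$. By [11, Chapter 3], it has unique local solutions, which depend smoothly on the initial value. For $t>0$ they are $C^1$ in $\mathcal X$ and satisfy $\Delta U\in (L^2(\Omega))^M$. Direct computation gives
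$$(\operatorname{tr}S)'=0,\qquad (W^\top W-I_M)'=A_\mu(W^\top W-I_M)+(W^\top W-I_M)A_\mu . \tag{4.3}$$
Hence the manifold
$$\mathcal N=\{W:\ W^\top W=I_M,\ U\in\mathcal M\}$$
is invariant. Every solution of (4.1) lifts to $\mathcal N$, for example by taking $B(0)=(I_M-S(0))^{1/2}$.

On $\mathcal N$, put $Y=UB^\top$. Then
$$W^\top G=0,\qquad\|G\|^2=\|Y\|^2=\operatorname{tr}(S-S^2),\qquad\mu\|Y\|^2=\langle\mathcal H_UY,Y\rangle . \tag{4.4}$$
Since $\mathcal H_U\geqslant-\frac12\Delta-C$, it follows that
$$\mu\geqslant-C,\qquad\|Y\|_1^2\leqslant C(1+|\mu|)\|Y\|^2. \tag{4.5}$$
From here on, constants may depend on the system and on the trajectory. With $h=\mathcal H_U-\mu$, the energy satisfies
$$\frac{dE}{dt}=-2\|W'\|^2=-2\operatorname{tr}(h^2\gamma-h\gamma h\gamma). \tag{4.6}$$
In particular, $U(t)$ is bounded in $H_0^1$.

### 4.2. Well-posedness

**Lemma 4.1.** *Along a solution in $\mathcal N$,*
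$$|\mu(t)|\leqslant C+C\int_0^t\|U'\|\,ds .$$
*If the solution is global, converges in $\mathcal X$, and satisfies $\int_0^\infty\|U'\|\,dt<\infty$, then $\mu(t)$ converges.*

The proof is in Appendix A.5.

**Theorem 4.2.** *For every $U(0)\in\mathcal M$, (4.1) has a unique global solution in $\mathcal M$.*

*Proof.* By (4.6) and Lemma 4.1, $\mu$ and $A_\mu$ are bounded on bounded time intervals. Since $(\log|\det B|)'=\operatorname{tr}A_\mu$, the matrix $I_M-S=B^\top B$ stays uniformly positive there. So $W$ stays in a bounded set on which $f$ is bounded and Lipschitz, and the solution can be continued. ∎

## 5. Asymptotic behavior

### 5.1. Convergence to equilibrium

We use the Łojasiewicz–Simon inequality in the form of [9, Theorem 1]. If $\mathcal L$ is analytic on a Hilbert space and $\mathcal L''(\bar x)$ is Fredholm of index zero, then
$$|\mathcal L(x)-\mathcal L(\bar x)|^\theta\leqslant C\|\mathcal L'(x)\|$$
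near $\bar x$, for some $\theta\in[\frac12,1)$. At noncritical points this inequality is trivial.

**Theorem 5.1.** *For every solution in $\mathcal N$, the pair $(W(t),\mu(t))$ converges in $\mathcal X\times\mathbb R$ to a pair $(\bar W,\nu)$ with $F_\nu(\bar W)=0$. The state $\bar\gamma=\bar U\bar U^\top$ is stationary at level $\nu$.*

*Proof.* We first reduce to a bounded multiplier. Since $\sum_j n_j=N$, we have $n_N\geqslant1/M$ and
$$\|Y\|^2\leqslant2\sum_{j\leqslant N}(1-n_j)\leqslant2M^2\sum_jn_j^2(1-n_j)=2M^2\|BS\|^2 .$$
The equation $B'=Y^\top\mathcal H_UU-\mu BS$ and (4.5) now show that $\mu\|G\|\leqslant C\|W'\|$ whenever $\mu$ exceeds some $\mu_0>0$. Thus $\hat\mu=\min\{\mu,\mu_0\}$ stays in a compact interval $J$, and
$$\|F_{\hat\mu}(W)\|\leqslant C\|W'\|. \tag{5.1}$$

By (4.6), there are times $t_k\to\infty$ with $\|W'(t_k)\|\to0$. By (5.1), $\Delta U(t_k)$ is bounded in $L^2$. After passing to a subsequence, $W(t_k)\to\bar W$ in $\mathcal X$. The energy then decreases to $\bar E=E(\bar U)$.

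For symmetric $A$, consider the polynomial
$$\mathcal L(W,A,s)=E(U)-s(\operatorname{tr}S-N)-\operatorname{tr}A(W^\top W-I_M).$$
Its Hessian is a compact perturbation of an isomorphism. At $(W,A_{\hat\mu},\hat\mu)$, its value is $E(U)$ and its derivative is $(-2F_{\hat\mu},0,0)$. Apply the Łojasiewicz–Simon inequality at the points $(\bar W,A_s(\bar W),s)$, $s\in J$. By compactness of $J$ and (5.1), there are $\sigma>0$ and $\theta\in[\frac12,1)$ such that
$$(E(U(t))-\bar E)^\theta\leqslant C\|W'(t)\|\qquad\text{whenever }\|W(t)-\bar W\|_1<\sigma .$$

All terms of $E$ other than the kinetic energy are weakly continuous, and $E(U(t))\to\bar E$. Hence there is $\sigma'>0$ such that, for large $t$, $\|W(t)-\bar W\|<\sigma'$ implies $\|W(t)-\bar W\|_1<\sigma$. At such times, either the solution has become constant, or (4.6) gives
$$\|W'\|\leqslant-C\frac d{dt}(E-\bar E)^{1-\theta}.$$
Starting from a late $t_k$, the solution therefore never leaves this $L^2$ ball, and $\int_0^\infty\|W'\|\,dt<\infty$. So $W(t)\to\bar W$ in $\mathcal X_0$, and convergence of the energy upgrades this to convergence in $\mathcal X$. Lemma 4.1 gives $\mu(t)\to\nu$. Passing to the limit along $t_k$ gives $F_\nu(\bar W)=0$.

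With $\bar A=A_\nu(\bar W)$, the last equation reads
$$(\mathcal H_{\bar U}-\nu)\bar U=\bar U\bar A,\qquad \bar B\bar A=0 .$$
Thus $(I_M-\bar S)\bar A=0$, and $\bar S$ and $\bar A$ have common orthonormal eigenvectors $e_j$. Writing $\bar Ue_j=\sqrt{n_j}\,\phi_j$, we find
$$\bar Ae_j=0\ \text{ if }n_j<1,\qquad \bar Ae_j=(\varepsilon_j-\nu)e_j\ \text{ and }\ \mathcal H_{\bar U}\phi_j=\varepsilon_j\phi_j\ \text{ if }n_j>0. \tag{5.2}$$
This is stationarity at level $\nu$. ∎

### 5.2. Convergence to a ground state

**Lemma 5.2.** *Let $(\bar W,\nu)$ be a limit as in Theorem 5.1, and suppose that $\bar\gamma$ is not stable. There are $\delta>0$ and an orthogonal projection $\Pi$ of $\mathcal X_0$ with the following properties. Call a solution in $\mathcal N$ trapped from time $m\geqslant1$ if*
$$\|W(t)-\bar W\|_1+|\mu(t)-\nu|\leqslant\delta\qquad\forall t\geqslant m .$$

1. *If $W_1$ and $W_2$ are trapped from time $m$, then $Z=W_1(m)-W_2(m)$ satisfies $\|\Pi Z\|\leqslant\frac12\|Z\|$.*
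2. *If $W$ is trapped from time $m$, then some tangent vector $\zeta$ to $\mathcal N$ at $W(m)$ satisfies $\|\Pi\zeta\|>\frac12\|\zeta\|$.*

**Lemma 5.3.** *The time-$m$ map $\mathcal N\to\mathcal N$ of (4.2) has a differential with dense range at every point.*

The proofs are in Appendices A.6 and A.7.

We say that a property holds for *almost every* $U(0)\in\mathcal M$ if the following is true for every nondegenerate Gaussian vector $\Xi$ in $(H_0^1(\Omega))^M$: for $U(0)=\sqrt N\,\Xi/\|\Xi\|$, the property holds almost surely on the event $U(0)\in\mathcal M$.

**Theorem 5.4.** *For almost every $U(0)\in\mathcal M$, the limit of $U(t)U(t)^\top$ is stable. Under the hypotheses of Theorem 3.4 or of Theorem 3.6, it is therefore a ground state.*

*Proof.* Let $\omega$ be an independent standard Gaussian skew-symmetric matrix, and take
$$B(0)=(I_M-\omega)(I_M+\omega)^{-1}(I_M-S(0))^{1/2}.$$
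The map $\xi=(\Xi,\omega)\mapsto W(0)$ is a submersion from an open subset of a separable Hilbert space into $\mathcal N$. Since $U(t)$ does not depend on $\omega$, it suffices by Fubini's theorem to show that the exceptional set of $\xi$ is null.

By separability, countably many of the open $\delta$-balls of Lemma 5.2 cover all limits that are not stable. Fix one such ball and an integer $m\geqslant1$. Let $\mathcal B$ be the Borel set of those $\xi$ whose solution is trapped from time $m$. It is enough to show that $\mathcal B$ is null.

Write $\Psi(\xi)=W(m)$, and let $\xi_0\in\mathcal B$. By Lemmas 5.2(2) and 5.3, some direction $v$ satisfies
$$\|\Pi\Psi'(\xi_0)v\|>\tfrac12\|\Psi'(\xi_0)v\|.$$
This condition is open, so we may take $v$ in the Cameron–Martin space, which is dense. As $\xi$ and $\xi+sv$ tend to $\xi_0$,
$$\Psi(\xi+sv)-\Psi(\xi)=s\big(\Psi'(\xi_0)v+o(1)\big).$$
By Lemma 5.2(1), every line parallel to $v$ therefore meets $\mathcal B$ at most once in a small ball around $\xi_0$. The conditional measures on these lines are nondegenerate Gaussians, so this part of $\mathcal B$ is null. Countably many such balls cover $\mathcal B$. ∎

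### 5.3. Energy behavior and asymptotic orthogonality

For insulators, the Gram matrix tends to a projection of rank $N$, so the extra orbitals empty themselves.

**Theorem 5.5.** *Suppose that $g=\lambda_{N+1}-\lambda_N>0$ and $M-N>\Theta/g$. For almost every $U(0)\in\mathcal M$ and every $g'<g$, there is a constant $C$ such that*
$$E(U(t))-E_*+\|\gamma(t)-\gamma_*\|_{\rm HS}^2+\operatorname{tr}\big(S(t)-S(t)^2\big)\leqslant Ce^{-g't}.$$

*Proof.* By (2.3), the ground state $\gamma_*$ is unique and is a projection. By Theorem 5.4, $\gamma(t)\to\gamma_*$. Fix $t>0$. Let $h_1\leqslant h_2\leqslant\cdots$ be the eigenvalues of $h=\mathcal H_U-\mu$, and let $(\gamma_{ij})$ be the matrix of $\gamma$ in the corresponding eigenbasis. Put
$$a=\sum_{i>N}\gamma_{ii}=\sum_{i\leqslant N}(1-\gamma_{ii})>0,\qquad e=\sum_ih_i\gamma_{ii}-\sum_{i\leqslant N}h_i,\qquad g(t)=h_{N+1}-h_N .$$
Then $e\geqslant g(t)a$, and (2.2) gives $e\geqslant E(U)-E_*$. As $t\to\infty$, we have $g(t)\to g$ and $e\to0$, so $a\to0$.

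Since $0\leqslant\gamma\leqslant1$, there is a random set $\mathcal S\subset\mathbb N_+$ with $\mathbb P(I\subset\mathcal S)=\det(\gamma_{ij})_{i,j\in I}$ for every finite $I$ [18]. Let
$$\chi=\sum_{i\in\mathcal S}h_i-\sum_{i\leqslant N}h_i .$$
Its mean is $e$ and its variance is $\operatorname{tr}(h^2\gamma-h\gamma h\gamma)$. Moreover $\mathbb P(\chi\neq0)\leqslant2a$, so the Cauchy–Schwarz inequality gives $e^2\leqslant2a\,\mathbb E\chi^2$. By (4.6), for large $t$,
$$-\frac{dE}{dt}=2\operatorname{Var}\chi\geqslant\frac{1-2a}{a}\,e^2\geqslant(1-2a)\,g(t)\,(E-E_*).$$
This proves the energy estimate. The other two follow from
$$\|\gamma-\gamma_*\|_{\rm HS}^2+\operatorname{tr}(S-S^2)=2\operatorname{tr}\gamma(1-\gamma_*)\leqslant\frac2g(E-E_*).\qquad∎$$

## 6. Concluding remarks

We have shown that the reduced Hartree–Fock energy has no spurious local minimizers once the total excitation energy of the extra orbitals exceeds a constant determined by the depth of the mean-field potential. An orthogonalization-free flow then finds a ground state almost surely, including its fractional occupations.

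Uniformity in the system size requires a uniform bound on $K$ or $K_0$, which we have assumed. We do not claim that the dependence on $1/g$ or the exponent $8/9$ is optimal. The constant in Theorem 5.5 depends on the trajectory, so the theorem does not bound the time spent near saddle points. Time discretizations and nonconvex exchange-correlation terms are not treated here.

## Appendix A. Detailed proofs

### A.1. Proof of Lemma 2.1

Let $\hat f$ denote the unitary Fourier transform. Maximizing over unit vectors $\psi$ in the complex span of the $\psi_a$ gives
$$\sum_a|(\psi_a,f)|^2=\max_\psi|(\psi,f)|^2\leqslant2\kappa^2\int\frac{|\hat f(\xi)|^2}{\kappa^2+|\xi|^2}\,d\xi,$$
because $\int(\kappa^2+|\xi|^2)|\hat\psi|^2\leqslant2\kappa^2$. We apply this with $f=\phi e^{-ik\cdot x}$ and obtain
$$\sum_aD(\phi\psi_a)=\frac1{2\pi^2}\int\sum_a|(\psi_a,\phi e^{-ik\cdot x})|^2\frac{dk}{|k|^2}\leqslant\frac{\kappa^2}{\pi^2}\sup_\xi\int\frac{dk}{|k|^2(\kappa^2+|\xi-k|^2)} .$$
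By the Hardy–Littlewood rearrangement inequality, the last integral is largest at $\xi=0$, where it equals $2\pi^2/\kappa$. ∎

### A.2. Proof of Lemma 2.2

We use two facts about solutions of $\Delta u=\tilde Vu$ in the ball $B_{10}\subset\mathbb R^3$, where $|\tilde V|\leqslant\Lambda$ and $\Lambda\geqslant1$.

- If $\sup_{B_1}|u|=\sup_{B_{10}}|u|>0$, then $u$ vanishes at the origin to order at most $C\Lambda^{2/3}$, where $C$ is an absolute constant [3, 14].
- The solutions that are $O(|x|^m)$ at the origin form a subspace of codimension at most $m^2$ [4, Lemma 3.2].

Let $u$ lie in the kernel. Extend $u$ by odd reflections and $V$ by even reflections. Move the origin to the center of the cube and rescale by $L$. This gives a solution on $\mathbb R^3$ with $\Lambda=(1+K_1)L^2$, whose supremum is attained in $B_1$. By the first fact, no nonzero such solution is $O(|x|^m)$ for $m=\lfloor C\Lambda^{2/3}\rfloor+1$. By the second, the kernel has dimension at most $m^2$. ∎

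### A.3. Proof of Lemma 3.2

Let $\gamma$ be a local minimizer. Rotating an occupied orbital toward any vector of $H_0^1\cap\ker\gamma$ shows that $\operatorname{Ran}\gamma$ is invariant under $\mathcal H_\gamma$. Rotating two occupied orbitals into each other gives $(n_i-n_j)\langle\mathcal H_\gamma\phi_i,\phi_j\rangle=0$. So the occupied orbitals can be chosen as eigenfunctions. Let $\mu$ be the largest of their eigenvalues. Then (S1) holds.

Without leaving $\Gamma_M$, we can transfer a small occupation from an orbital of energy $\mu$ to any orbital with $0<n_j<1$. By (2.2), that orbital also has energy $\mu$. Thus $\gamma$ is stationary at level $\mu$.

If $n_M=0$, we can also transfer occupation to any eigenfunction in $\ker\gamma$, which gives (S2). If $n_M>0$, we replace $\phi_M$ by $\phi_M\cos\theta+\psi\sin\theta$. By (2.2), the energy changes by
$$n_M\theta^2\big(\varepsilon-\mu+2n_MD(\phi_M\psi)\big)+O(\theta^3),$$
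which again gives (S2).

Finally, when $n_M=0$, conditions (S1) and (S2) imply (2.3). ∎

### A.4. Proof of Proposition 3.7

**Part 1.** Let $\Omega=\{\ell<|x|<\ell+1\}$. The spectrum of $-\Delta$ consists of the Dirichlet eigenvalues $\lambda_{k,l}$ of $-\partial_r^2+l(l+1)/r^2$ on $(\ell,\ell+1)$, each repeated $2l+1$ times. They increase strictly with $l$, and
$$\lambda_{1,\ell}\leqslant\pi^2+2<12,\qquad\lambda_{2,l}\geqslant4\pi^2,\qquad\lambda_{1,\ell+1}-\lambda_{1,\ell}\geqslant\frac2{\ell+1}>N^{-1/2}.$$
Let $\gamma_*$ fill the $\ell^2$ states below $\lambda_{1,\ell}$, and give occupation $1/(2\ell+1)$ to each state at that level. Take $V_{\rm ext}=-\rho_{\gamma_*}*|x|^{-1}$. Then $\mathcal H_{\gamma_*}=-\Delta$, so $\gamma_*$ is a ground state by (2.3). The displayed inequalities give $K\leqslant12$ and the density of states bound with $b=3$.

Any other ground state has the same density and differs from $\gamma_*$ only on the level $\lambda_{1,\ell}$. As in [5], uniqueness follows if the products $Y_mY_{m'}$, $m\leqslant m'$, of the real spherical harmonics of degree $\ell$ are linearly independent.

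The span of these products is rotation invariant and contains the square of the Legendre polynomial $P_\ell$. By Adams' formula, $P_\ell^2$ has positive Legendre coefficients in degrees $0,2,\dots,2\ell$. So the span has dimension at least
$$\sum_{j=0}^\ell(4j+1)=(\ell+1)(2\ell+1),$$
which is the number of products. Hence $\gamma_*$ is unique, and its rank is $(\ell+1)^2=N+2\ell$.

**Part 2.** We use the method of Kohn and Sternberg [16]. Take $N=1$, $\Omega=(-2,2)\times(0,1)^2$ and $V_{\rm ext}=s\mathbf 1_{\{|x_1|<1\}}$. The lowest eigenvalue of $\mathcal H_*$ is simple. So $g>0$, and the ground-state orbital has one sign.

Consider first the problem on the two cubes $\Omega'=\Omega\cap\{|x_1|>1\}$. Its ground-state density is unique, hence even in $x_1$. The lowest eigenspace of its mean-field operator is therefore spanned by two normalized mirror images $u_\pm\geqslant0$, one on each cube. Its minimizing orbitals are exactly the four functions $(\pm u_+\pm u_-)/\sqrt2$.

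Let $w=(u_+-u_-)/\sqrt2$. Let $w_s$ minimize $E$ among the unit vectors $u\in H_0^1(\Omega)$ with $\|u-w\|\leqslant\frac12$. Since $E(w_s)\leqslant E(w)$, every weak limit of $w_s$ as $s\to\infty$ lies in $H_0^1(\Omega')$ and is a minimizer there. So $w_s\to w$ in $L^2$. For large $s$, the distance constraint is inactive and $w_s$ changes sign. Then $w_sw_s^\top$ is a local minimizer on $\Gamma_1$ but not a ground state. ∎

### A.5. Proof of Lemma 4.1

The tuple $X=UB^{-1}$ solves the linear equation
$$X'=-(\mathcal H_U-\mu)X .$$
This is the nonlinear counterpart of the representation formula in [26, 28]. The eigenvalues of $X^\top X$ are $x_j=n_j/(1-n_j)$.

Let $\xi_k$ be the family of all wedge products of $k$ columns of $X$. Then $a_k=\|\xi_k\|^2$ is the $k$th elementary symmetric function of the $x_j$. Let $\mathcal H^{(k)}$ be the sum of $\mathcal H_U$ acting on each of $k$ variables, so that $\xi_k'=-(\mathcal H^{(k)}-k\mu)\xi_k$. Put
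$$r_k=\langle\mathcal H^{(k)}\xi_k,\xi_k\rangle/a_k,\qquad a_0=1,\qquad r_0=0 .$$
We omit the indices with $a_k(0)=0$, since then $a_k\equiv0$.

Differentiating and using (2.1), we get $a_k'=-2(r_k-k\mu)a_k$ and
$$r_k'\leqslant k\big\|\partial_t\rho_\gamma*|x|^{-1}\big\|_{L^\infty}-\frac2{a_k}\|(\mathcal H^{(k)}-r_k)\xi_k\|^2\leqslant C\|U'\|.$$
Also $r_k\geqslant-C$. Hence $a_k$ stays positive, and $|r_k|\leqslant C+C\int_0^t\|U'\|$. If $\int_0^\infty\|U'\|<\infty$, then $r_k$ converges.

The constraint $\sum_jx_j/(1+x_j)=N$ is equivalent to
$$\sum_k(k-N)a_k=0. \tag{A.1}$$
Differentiating (A.1) gives
$$\mu=\frac{\sum_k(k-N)r_ka_k}{\sum_k(k-N)^2a_k}. \tag{A.2}$$
So $|\mu|\leqslant\max_k|r_k|$, which proves the first claim.

For the second claim, suppose first that the limit of $\gamma$ is not a projection. Then $\mu$ converges by (4.1). Otherwise $x_N\to\infty$ and $x_{N+1}\to0$. Since $a_k$ is comparable to $x_1\cdots x_k$, we have $a_k=o(a_{N+1})$ for $k>N+1$ and $a_k=o(a_{N-1})$ for $k<N-1$. By (A.1), $a_{N+1}/a_{N-1}\to1$. By (A.2), $\mu$ has the same limit as $(r_{N+1}-r_{N-1})/2$. ∎

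### A.6. Proof of Lemma 5.2

Constants in this proof depend on $(\bar W,\nu)$, but not on $\delta\leqslant1$ or on the trapped solutions. We write $Z_U$ for the first component of $Z\in\mathcal X$.

**Step 1: a negative direction.** Let $\bar h$ be the operator $h_\nu$ at $\bar W$, and let $\bar G=G(\bar W)$. Define
$$\mathcal T=\{Z\in\mathcal X:\ \bar W^\top Z+Z^\top\bar W=0,\ (\bar G,Z)=0\},$$
$$\mathcal Q(Z,\zeta)=\langle\bar hZ-Z\bar A,\zeta\rangle+2D(\bar U\cdot Z_U,\bar U\cdot\zeta_U).$$
For $\zeta\in\mathcal T$, the derivative of $F_\nu$ satisfies $\langle F_\nu'(\bar W)Z,\zeta\rangle=-\mathcal Q(Z,\zeta)$.

We use (5.2). If (S1) fails at an index $j$, then $\bar B$ is singular. Choose a unit vector $b$ with $\bar B^\top b=0$, and take $Z=(0,be_j^\top)$. Then $Z\in\mathcal T$ and $\mathcal Q(Z,Z)=\nu-\varepsilon_j<0$. If (S2) fails, take $Z=(\psi e_M^\top,0)\in\mathcal T$. Then
$$\mathcal Q(Z,Z)=\varepsilon-\nu+2n_MD(\phi_M\psi)<0 .$$

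The form $\mathcal Q$ on $\mathcal T$ defines a self-adjoint operator with compact resolvent. Let $\Pi\ne0$ be the $L^2$ projection onto its negative eigenspaces. Let $\mathcal P$ be the $L^2$ projection onto the closure of $\mathcal T$. Both $\Pi$ and $1-\mathcal P$ have finite-dimensional range in $\mathcal X$.

**Step 2: a cone estimate.** We claim that for each $\eta\in(0,1)$ there is $\epsilon>0$ with the following property. Let $Z\in C^1([m,\infty);\mathcal X)$ be bounded in $\mathcal X_0$, and suppose that at all times
$$\|Z-\mathcal PZ\|\leqslant\epsilon\|Z\|,\qquad|(Z',\zeta)+\mathcal Q(Z,\zeta)|\leqslant\epsilon\|Z\|_1^2\quad\text{for }\zeta=\Pi Z\text{ and }\zeta=\mathcal PZ. \tag{A.3}$$
Then $\|\Pi Z\|\leqslant\eta\|Z\|$ on $[m,\infty)$.

To prove this, put $p=\Pi Z$ and $q=\mathcal PZ-p$. For some $\beta>0$,
$$\mathcal Q(p,p)\leqslant-\beta\|p\|^2,\qquad\mathcal Q(p,q)=0,\qquad\mathcal Q(q,q)\geqslant0 .$$
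Gårding's inequality gives $\|Z\|_1^2\leqslant C(\|p\|^2+\|q\|^2+\mathcal Q(q,q))$. The function $y=\|p\|^2-\eta^2\|q\|^2$ satisfies
$$\tfrac12y'\geqslant\beta\|p\|^2+\eta^2\mathcal Q(q,q)-C\epsilon\|Z\|_1^2 .$$
Where $y>0$, we have $\|q\|\leqslant\|p\|/\eta$, so $y'\geqslant\beta y$ if $\epsilon$ is small. Since $y$ is bounded, it is never positive. This proves the claim.

**Step 3: the direction of $G$.** We claim that for each $\eta\in(0,1)$, if $\delta$ is small enough, every trapped solution satisfies
$$\|\Pi G(W(t))\|\leqslant\eta\|G(W(t))\|\qquad\forall t\geqslant m. \tag{A.4}$$
If $\bar G\neq0$, this follows by continuity from $\Pi\bar G=0$.

If $\bar G=0$, we verify (A.3) for $Z=G(W(t))$. Since $W^\top G=0$, we have $\|G-\mathcal PG\|\leqslant\delta\|G\|$. Differentiating $G=(U,0)-WS$ gives
$$G'=-h_\mu G+GA_\mu-2W\big(F_\mu^\top G\big).$$
Here $\|F_\mu\|_{-1}\leqslant C\delta$, and the operators $h_\mu-\bar h$ and $A_\mu-\bar A$ have norm at most $C\delta$. Moreover, $U\cdot G_U=Y\cdot Y$ and $\|Y\|=\|G\|\leqslant C\delta$, so
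$$\|\bar U\cdot G_U\|_{L^1}\leqslant C\delta\|G\|.$$
By (2.1), we conclude that $|(G',\zeta)+\mathcal Q(G,\zeta)|\leqslant C\delta\|G\|_1\|\zeta\|$. Step 2 now gives (A.4).

**Step 4: differences of solutions.** Let $Z=W_1-W_2$ and $\alpha=\mu_1-\mu_2$, so that $|\alpha|\leqslant2\delta$. The constraints defining $\mathcal N$ give
$$W_1^\top Z+Z^\top W_1=Z^\top Z,\qquad 2(U_1,Z_U)=\|Z_U\|^2 .$$
Hence
$$|(G_1,Z)|\leqslant\|Z\|^2,\qquad\|Z-\mathcal PZ\|\leqslant C\delta\|Z\|. \tag{A.5}$$

At a given time, choose $\{i,j\}=\{1,2\}$ with $\|Y_i\|\geqslant\|Y_j\|$. By (4.4),
$$(\mu_i-\mu_j)\|Y_i\|^2=\langle(\mathcal H_{U_i}-\mu_j)Y_i,Y_i\rangle-\langle(\mathcal H_{U_j}-\mu_j)Y_j,Y_j\rangle .$$
By (4.5), the right-hand side has absolute value at most $C\|Y_i\|\|Z\|_1$. Therefore
$$|\alpha|\,\|G_1\|\leqslant C\|Z\|_1 . \tag{A.6}$$

The difference satisfies
$$Z'=F_\nu(W_1)-F_\nu(W_2)+(\mu_2-\nu)(G_1-G_2)+\alpha G_1 .$$
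The map $W\mapsto F_\nu(W)-(\Delta U,0)$ is a continuous polynomial from $\mathcal X$ to $\mathcal X_0$. So for $\zeta\in\mathcal T$,
$$|(Z',\zeta)+\mathcal Q(Z,\zeta)|\leqslant C\delta\|Z\|_1\|\zeta\|+|\alpha(G_1,\zeta)| .$$
For $\zeta=\Pi Z$, the last term is at most $C\eta\|Z\|_1^2$, by (A.4) and (A.6). For $\zeta=\mathcal PZ$, it is at most $C\delta\|Z\|_1^2$, by (A.5), (A.6) and $|\alpha|\leqslant2\delta$. Choose first $\eta$ and then $\delta$ small. Step 2, applied with $\frac12$ in place of $\eta$, proves assertion 1.

**Step 5: a tangent vector.** Let $\zeta_0$ be a unit vector in $\operatorname{Ran}\Pi$. At $W=W(m)$, the vector
$$\zeta=\zeta_0-\tfrac12W(W^\top\zeta_0+\zeta_0^\top W)-\frac{(G,\zeta_0)}{\|G\|^2}\,G$$
is tangent to $\mathcal N$. By (A.4), $\|\zeta-\zeta_0\|\leqslant\delta+\eta$. If $\delta+\eta\leqslant\frac15$, this proves assertion 2. ∎

### A.7. Proof of Lemma 5.3

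Let $\mathcal A=(1-\Delta)\oplus1$. The linearization of (4.2) in $\mathcal X$ has the form $Z'+\mathcal AZ=\mathcal R(t)Z$, where $\mathcal R(t):\mathcal X\to\mathcal X_0$ is bounded uniformly on $[0,m]$.

Suppose that $\zeta_m\in\mathcal X'$ annihilates the range of the map $Z(0)\mapsto Z(m)$. Solve the adjoint equation backward from $\zeta(m)=\zeta_m$. The solution satisfies
$$\zeta(0)=0,\qquad\|\zeta'-\mathcal A\zeta\|_{-1}\leqslant C\|\zeta\|=C\|\mathcal A^{1/2}\zeta\|_{-1}.$$
The backward uniqueness theorem [25, Chapter III, §6] states that a strong solution of $|w'+\mathcal Aw|\leqslant C|\mathcal A^{1/2}w|$ in a Hilbert space vanishes identically if it vanishes at the final time. We apply it in $\mathcal X'$ to $w(t)=\zeta(m-t)$, which is a strong solution for $t>0$. This gives $\zeta_m=0$. So the linearized map has dense range in $\mathcal X$.

By (4.3), $Z(m)$ is tangent to $\mathcal N$ if and only if $Z(0)$ is. The tangent space is closed and has finite codimension, so its intersection with a dense linear subspace is dense in it. ∎
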